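# Nexus of Similarity under Short Summaries: Tight Doubly Exponential Bounds and a Sharp Threshold for NP

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Amendola, Manna and Ricioppo, the properties shared by a set of tuples are read off their summaries. The known tractability results for its decision tasks bound both the size of the summaries and the number of tuples. We ask what short summaries achieve on their own.

Let predicates have arity at most a fixed $\omega\ge2$, let tuples have fixed arity, and let summaries be computable in polynomial time and have at most $s$ atoms. We show that core characterizations have worst-case size $2^{s^{(\omega+o(1))s}}$, however many tuples are given. Up to a factor polynomial in the input length $N$, the same function is the nondeterministic time complexity of membership in the essential expansion. With $c\log\log N/\log\log\log N$ atoms per summary, this problem is in NP if $c<1/\omega$ and outside NP if $c>1/\omega$. It is NEXP-complete with $O(\log N/\log\log N)$ atoms per summary, and not NEXP-hard at any smaller order. Over a suitable fixed schema, the same results hold with $\omega-1$ in place of $\omega$. These lower bounds are unconditional and hold for unary tuples summarized by their connected components.

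## 1 Introduction

Descriptions of entities are often short, while lists of entities are often long. A catalogue may devote a few lines to each of thousands of museums, and a registry may keep a few facts about each patient in a large cohort. In both cases one would like to know what the listed entities have in common, and which other entities share it.

Amendola, Manna and Ricioppo [1] formalize this task. Each tuple of entities has a *summary*, and a set of tuples, called a *unit*, is *characterized* by the most specific formula that holds in all their summaries. The tuples satisfying that formula form the *essential expansion* of the unit. Membership in it, the problem ESS, is NEXP-complete in general and NP-complete for units of bounded cardinality. It is in P when both units and summaries are bounded. Later work [2] admits larger summaries in the tractable case, but still bounds the unit.

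This leaves out the case of short summaries and arbitrary units, which to our knowledge has not been studied.

**Example 1.** Suppose that the summary of each museum $m$ says $\mathsf{isa}(m,\mathsf{museum})$ and $\mathsf{located}(m,c_m)$, where $c_m$ is its city. Consider a unit of a thousand museums that includes the Louvre and the Prado. Omitting $\top$-atoms, its characterization is
$$x\leftarrow \mathsf{isa}(x,\mathsf{museum}),\ \mathsf{located}(x,y).$$
The Louvre and the Prado alone give the same formula, because every other summary repeats their pattern. ∎

Short summaries have few patterns, so large units must be redundant. Our main contribution is a matching converse: essentially all the patterns available can be made to matter at once.

Fix the maximum arity $\omega\ge2$ of predicates and the arity of tuples, and let summaries be computable in polynomial time. Put $\lambda=\omega$ if the predicates may vary with the input, and $\lambda=\omega-1$ if the schema is fixed. For summaries of at most $s$ atoms, each of the following is $s^{(\lambda+o(1))s}$ in the worst case:

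- the number of tuples of a unit needed to preserve its characterization;
- the number of nodes of its expansion graph;
- the logarithm of the size of its core characterization;
- the logarithm of the nondeterministic time for ESS, after discarding a factor polynomial in the input length $N$.

Table 1 shows the consequences.

| Atoms per summary | Complexity of ESS |
|---|---|
| $c\,\frac{\log\log\log N}{\log\log\log\log N}$, with $c<1/\lambda$ | in P |
| $c\,\frac{\log\log N}{\log\log\log N}$, with $c<1/\lambda$ | in NP |
| $c\,\frac{\log\log N}{\log\log\log N}$, with $c>1/\lambda$ | not in NP |
| $o\big(\frac{\log N}{\log\log N}\big)$ | not NEXP-hard; not NP-hard$^\dagger$ |
| $c\,\frac{\log N}{\log\log N}$, with $c>0$ | NEXP-complete |

*Table 1: Units of fixed arity and arbitrary cardinality. Only $\dagger$ needs a hypothesis, the Exponential Time Hypothesis (ETH). Fixed-schema lower bounds refer to the schema $\Sigma_\omega$ of Section 4.3.*

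Section 2 recalls the framework. Section 3 shows how to *discard redundant tuples*. Section 4 contains the main construction, which *encodes large tiling problems in short summaries*. Section 5 derives the *size bounds* and Section 6 the *complexity results*. Section 7 covers *related work*, and Section 8 concludes.

## 2 Knowledge Modelling

We write $[n]=\{0,\dots,n-1\}$. Logarithms are binary, and reductions are polynomial-time many-one.

### 2.1 Summaries, Units and Explanations

The following notions are from [1]. A *dataset* is a finite nonempty set of ground atoms that contains $\top(c)$ for each of its constants $c$. A *selective knowledge base* (SKB) is a pair $\mathcal K=(D,\varsigma)$ of a dataset and a *selector*. The selector assigns to each tuple $\tau$ of constants of $D$ a dataset $\varsigma(\tau)\subseteq D$ containing the constants of $\tau$. This is the *summary* of $\tau$. A *unit* $\mathbf U$ is a nonempty set of tuples of the same arity with no two equal columns.

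An *explanation* is a conjunctive formula, possibly with constants, in which every atom is connected to a free variable through shared terms. Its size is its number of atoms. A tuple $\tau$ is an *instance* of $\varphi$ if it is an answer to $\varphi$ over $\varsigma(\tau)$. An explanation $\varphi$:

- *interprets* $\mathbf U$ if its instances include $\mathbf U$;
- *defines* $\mathbf U$ if its instances are exactly $\mathbf U$;
- *characterizes* $\mathbf U$ if it interprets $\mathbf U$ and every interpretation of $\mathbf U$ maps to it by a homomorphism preserving constants and free variables.

The smallest characterization is $\mathit{core}(\mathbf U)$. The *essential expansion* $\mathit{ess}(\mathbf U)$ is the least definable superset of $\mathbf U$. The nodes of the *expansion graph* are the formulas $\mathit{core}(\mathbf U\cup\{\tau\})$, up to isomorphism.

**Fact 1** ([1], Sections 3–4 and Theorem 3). *Every unit has a canonical characterization $\mathit{can}(\mathbf U)$ of size at most $2^\omega\prod_{\tau\in\mathbf U}|\varsigma(\tau)|$, obtained from the direct product of its summaries. Its set of instances is $\mathit{ess}(\mathbf U)$.*

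*Suppose that $\mathbf U=\{\langle\rho_1\rangle,\dots,\langle\rho_m\rangle\}$ with $m\ge2$, and that its summaries have pairwise disjoint domains. Then $\mathit{can}(\mathbf U)$ is the connected component of $(\rho_1,\dots,\rho_m)$ in the product, with this element as the free variable and all other elements as existential variables.*

### 2.2 Reasoning Tasks and Assumptions

ESS asks whether $\tau\in\mathit{ess}(\mathbf U)$, and DEF asks whether $\mathbf U$ is definable. SIM, PREC and INC ask whether $\mathit{ess}(\mathbf U\cup\{\tau\})$ is respectively equal to, strictly contained in, or incomparable with $\mathit{ess}(\mathbf U\cup\{\tau'\})$.

Throughout, the maximum predicate arity $\omega\ge2$ and the arity $k$ of units are fixed. The selector is a fixed polynomial-time algorithm. We denote by $N$ the input length and by $s$ the largest number of atoms in the summary of a $k$-ary tuple. There are two cases:

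- *open schema*: all predicates of arity at most $\omega$ are allowed, and $\lambda=\omega$;
- *fixed schema*: predicates come from a fixed finite set, and $\lambda=\omega-1$.

Upper bounds (UBs) hold for every $k$, every selector and every schema. Lower bounds (LBs) are proved in the *basic setting*. There $k=1$, the summary of an entity is its connected component in $D$, and the schema is either open or the fixed schema $\Sigma_\omega$ of Section 4.3.

## 3 Redundant Tuples

Let $Q$ and $C$ be the sets of predicates and constants that occur in every summary of $\mathbf U$. Each has at most $s$ elements, and we number them. Interpretations of $\mathbf U$ use no other predicates or constants.

The *code* of a $k$-ary tuple $\tau$ is obtained from the pair $(\varsigma(\tau),\tau)$ as follows. Delete the atoms whose predicate is outside $Q$. Replace the symbols of $Q$ and $C$ by their numbers. Rename the remaining constants injectively into $\{s+1,\dots,2s\}$. For a formula over $Q$ and $C$, the code of $\tau$ determines whether $\tau$ is an instance.

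**Proposition 1.** *There are at most $s^{(\lambda+o(1))s}$ codes. In polynomial time one can find a unit $\mathbf U'\subseteq\mathbf U$ with at most $s^{(\lambda+o(1))s}$ tuples and the same interpretations as $\mathbf U$.*

*Proof.* The atoms of a code come from a set of size at most $|Q|(2s)^\omega$. Since $|Q|\le s$ for the open schema and $|Q|=O(1)$ for a fixed schema, this is at most some $A=\Theta(s^{\lambda+1})$ with $A\ge s$. The number of codes is therefore at most
$$(2s)^k\sum_{i\le s}\binom Ai\le(2s)^k(3A/s)^s=s^{(\lambda+o(1))s}.$$

Put into $\mathbf U'$ one tuple for each code occurring in $\mathbf U$, and let $\tau_1$ be one of them. For each predicate or constant of $\varsigma(\tau_1)$ outside $Q\cup C$, add a tuple of $\mathbf U$ whose summary lacks it. For each pair of columns, add a tuple of $\mathbf U$ on which they differ. This adds at most $2s+k^2$ tuples and makes $\mathbf U'$ a unit.

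Every interpretation of $\mathbf U'$ is now a formula over $Q$ and $C$. Since $\mathbf U'$ represents all codes of $\mathbf U$, that formula interprets $\mathbf U$. The converse is immediate. ∎

## 4 Encoding Tilings in Short Summaries

We now distribute a tiling problem over about $s^{\lambda s}$ summaries, each storing one bit of a position on the board. Each summary must know which bit it stores, and recording that name takes almost all of its atoms. All the remaining machinery has to fit in $o(s)$ atoms.

### 4.1 Boards

Let $\Gamma=\{\mathsf{right},\mathsf{up},\mathsf{origin},0,1,\#\}$ be the set of *commands*. For $x\ge1$, let $\nu(x)$ be the exponent of the largest power of two dividing $x$. A word $w=w_0\cdots w_{M-1}$ over $\{0,1,\#\}$ determines a *board* $G_w$. Its points are the pairs in $[2^M]^2$, and it has one binary relation for each command:

- $E_{\mathsf{right}}$ joins $(x,y)$ to $(x+1,y)$;
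- $E_{\mathsf{up}}$ joins $(x,y)$ to $(x,y+1)$;
- $E_{\mathsf{origin}}$ joins $(0,0)$ to itself;
- for $\kappa\in\{0,1,\#\}$, $E_\kappa$ joins $(x-1,0)$ to $(x,0)$ whenever $w_{\nu(x)}=\kappa$.

A *tile system* is a finite nonempty set $\Theta$ with a binary relation $V_\kappa$ for each command. A *tiling* of $G_w$ is a map from points to $\Theta$ that sends each $E_\kappa$ into $V_\kappa$. The next lemma is a variant of the usual encoding of computations by tilings, and is proved in the appendix.

**Lemma 1.** *For each binary language $L\in\mathsf{NTIME}(2^n)$ there are a tile system and a constant $c_0\ge2$ with the following property. For all words $v$ of length $n\ge1$ and all $M\ge c_0n$, we have $v\in L$ if and only if $G_{v\#^{M-n}}$ has a tiling.*

As in [4], we split an increment according to the position where its carry stops. For a point $u$, an axis $z\in\{1,2\}$ and $f\in[M]$, let $u_{z,f}$ be the bit of weight $2^f$ in coordinate $z$ of $u$. Let $\mathrm{cmp}(f,g)\in\{<,=,>\}$ be the result of comparing $f$ with $g$. Define the following relations on bits:
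$$I_<=\{(1,0)\},\qquad I_==\{(0,1)\},\qquad I_>=\mathit{Id}=\{(0,0),(1,1)\},\qquad Z=\{(0,0)\}.$$
For a command $\kappa$ and $o\in\{<,=,>\}$, define $Y_{z,f}(\kappa,o)$ by the table below.

| $\kappa$ | $z=1$ | $z=2$ |
|---|---|---|
| $\mathsf{right}$ | $I_o$ | $\mathit{Id}$ |
| $\mathsf{up}$ | $\mathit{Id}$ | $I_o$ |
| $\mathsf{origin}$ | $Z$ | $Z$ |
| $0,1,\#$ | $\emptyset$ if $o$ is $=$ and $w_f\ne\kappa$; otherwise $I_o$ | $Z$ |

**Lemma 2.** *We have $(u,u')\in E_\kappa$ if and only if there is $g\in[M]$ such that $(u_{z,f},u'_{z,f})\in Y_{z,f}(\kappa,\mathrm{cmp}(f,g))$ for all $z$ and $f$.*

*Proof.* The bits of $x$ and $x'$ are related by $I_{\mathrm{cmp}(f,g)}$ at every position $f$ exactly when $x'=x+1$ and $g=\nu(x')$. Each row of the table now restates the definition of $E_\kappa$. ∎

### 4.2 Comparing Names

The next step is to announce a number $g$ so that the holder of bit $f$ learns $\mathrm{cmp}(f,g)$.

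Choose a base $b\ge2$, a power $d$ of $b$, and $p\in\{1,d\}$. Define $\ell$ by $b^\ell=pd^\omega$, and assume $d\ge18(\ell+1)$. Choose $h$ with $1\le h<\ell$, and put
$$t=b^h,\qquad q=b^{\ell-h},\qquad M=q^t.$$

A *slot* is a number $a\in[b^\ell]$. We read slots in two ways.

First, cutting the base-$b$ expansion of $a$ into segments identifies it with a tuple $(a_0,\dots,a_\omega)\in[p]\times[d]^\omega$. A *box* is a set of slots of the form $X_0\times\dots\times X_\omega$. The set of all slots is a box, and so is the set of slots with a prescribed value in one base-$b$ digit.

Second, the slots form $t$ consecutive *blocks* of length $q$. Write $f\in[M]$ in base $q$ as $f(0),\dots,f(t-1)$, most significant digit first. The *table* of $f$ is
$$T_f=\{jq+f(j):j\in[t]\}.$$
It has exactly one slot in each block.

A *letter* is a triple $(i,\mu,\kappa)$ with $0\le i\le\ell$, a *sign* $\mu\in\{<,=,>\}$, and $\kappa\in\Gamma$. It is *closing* if $i\ge\ell-h$, and *final* if $i=\ell$. We number the $18(\ell+1)$ letters by distinct elements of $[d]$.

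An *automaton* has states, an initial state, and *moves*. Each move has a source state, a target state, a letter, and a set of slots called its *demand*. Unless stated otherwise, the demand is the set of all slots. We use three kinds of automata.

**Clocks.** For each $r\in[\ell]$, clock $r$ has states $[b]$ and initial state $0$. On a letter $(i,\mu,\kappa)$ it moves

- from $b-1$ to $0$, if $r<i$;
- from any $\beta<b-1$ to $\beta+1$, if $r=i$;
- from any $\beta$ to $\beta$, if $r>i$.

A move with source $\beta$ demands the slots whose digit of weight $b^r$ is $\beta$.

**Guard.** The guard has states $0,1$ and initial state $0$. It moves from $0$ to $0$ on sign $<$, from $0$ to $1$ on sign $=$, and from $1$ to $1$ on sign $>$. On closing letters we keep only the moves that would end in $1$, and redirect them to $0$.

**Cells.** For each $z\in\{1,2\}$ and $f\in[M]$, cell $(z,f)$ has states $(\beta,o,\pi)\in\{0,1\}\times\{<,=,>\}\times\{0,1\}$ and initial state $(0,=,0)$. Its moves on $(i,\mu,\kappa)$ are all the ways of carrying out these steps in order.

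1. Choose whether to *probe*. A probing move demands $T_f$ and sets $\pi:=1$. If $o$ is $=$, it also sets $o:=\mu$.
2. If the letter is closing, require $\pi=1$ and then set $\pi:=0$.
3. If the letter is final, replace $\beta$ by some $\beta'$ with $(\beta,\beta')\in Y_{z,f}(\kappa,o)$, and reset $o$ to $=$.

A *joint state* consists of one state of each automaton, and a *joint move* of one move of each. A joint move is *enabled* if its moves have the same letter and their demands have a common slot. The *position* of a joint state is the point whose bits are the first components of the cell states. In the joint state $\mathit{rest}(u)$, the clocks and the guard are in $0$ and cell $(z,f)$ is in $(u_{z,f},=,0)$. Thus the initial joint state is $\mathit{rest}(0,0)$.

A *round* is a sequence of $b^\ell$ consecutive enabled joint moves starting from some $\mathit{rest}(u)$. Its command is that of its last letter.

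**Lemma 3.** *In any sequence of consecutive enabled joint moves from $\mathit{rest}(u)$, the first $b^\ell-1$ moves are not final and preserve the position. Every round ends with a final move into some $\mathit{rest}(u')$. There is a round with command $\kappa$ from $\mathit{rest}(u)$ to $\mathit{rest}(u')$ if and only if $(u,u')\in E_\kappa$.*

*Proof.* Suppose that the clocks spell $a$. They can all move on $(i,\mu,\kappa)$ exactly when $i$ is the number of trailing digits $b-1$ of $a$. They then spell $a+1$ modulo $b^\ell$, and their demands intersect in $\{a\}$.

Number the moves from $0$. It follows that move $a$ is closing exactly when $a$ is the last slot of its block, and final exactly when $a=b^\ell-1$. Moreover, cell $(z,f)$ can probe in move $a$ only if $a\in T_f$. Only final moves change positions, and they reset everything else. This proves the first two claims.

Now consider a round. Within each block, the guard forces the signs to consist of some signs $<$, one sign $=$, and then signs $>$. Hence there is $g\in[M]$ such that move $jq+c$ has sign $\mathrm{cmp}(c,g(j))$ for all $j\in[t]$ and $c\in[q]$.

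Cell $(z,f)$ must probe in every block. Its only opportunity in block $j$ is move $jq+f(j)$, where it reads $\mathrm{cmp}(f(j),g(j))$. It retains the first sign different from $=$, if there is one. So it reaches step 3 with $o=\mathrm{cmp}(f,g)$, and Lemma 2 gives $(u,u')\in E_\kappa$.

Conversely, given $(u,u')\in E_\kappa$, take $g$ from Lemma 2. The signs and probes just described, followed by the updates $u_{z,f}\mapsto u'_{z,f}$, form the required round. ∎

### 4.3 From Automata to Summaries

For each automaton $A$ we build a dataset $S_A$ on fresh constants. It has a root $\rho_A$, the states and moves of $A$, a chain $n_0,\dots,n_{d-1}$, and one *gadget* for each distinct demand of $A$. Its atoms, besides the $\top$-atoms, are as follows.

- **Chain.** Add $\mathsf{zero}(n_0)$ and all atoms $\mathsf{next}(n_{c+1},n_c)$.
- **Root.** Add $\mathsf{init}(\rho_A,\xi_0)$, where $\xi_0$ is the initial state.
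- **Moves.** For a move $e$ from $\xi$ to $\xi'$ with letter number $c$, add $\mathsf{from}(\xi,e)$, $\mathsf{tag}(e,n_c)$ and $\mathsf{to}_\kappa(e,\xi')$. Here $\kappa$ is the command of the letter if it is final, and the extra symbol $\mathsf{stay}$ otherwise.
- **Table gadget.** For the demand $T_f$, take new constants $y_0,\dots,y_{d-1}$, all called *entries*. Add $\mathsf{tag}(y_c,n_c)$ for $c\in[d]$, and $R_{a_0}(y_{a_1},\dots,y_{a_\omega})$ for $a\in T_f$.
- **Box gadgets.** Every other demand is a box $X_0\times\dots\times X_\omega$. Take new constants $y_1,\dots,y_\omega$, with $y_1$ the only entry. Add $\mathsf{tag}(y_r,n_c)$ for $1\le r\le\omega$ and $c\in X_r$, and $R_j(y_1,\dots,y_\omega)$ for $j\in X_0$.
- **Demands.** Add $\mathsf{ask}(e,y)$ for each move $e$ and each entry $y$ of the gadget of its demand.

All probing moves of a cell share one table gadget, so the name $f$ is stored only once. Both kinds of gadget have the following property.

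> $(\ast)$ A slot $a$ belongs to the demand of $e$ if and only if there are $x_1,\dots,x_\omega$ such that $S_A$ contains $\mathsf{ask}(e,x_1)$, $R_{a_0}(x_1,\dots,x_\omega)$, and $\mathsf{tag}(x_r,n_{a_r})$ for $1\le r\le\omega$.

Let $P$ be the direct product of all the $S_A$, and let $\rho$ be the tuple of their roots. Consider these rules, which derive four *flags*:
$$\begin{aligned}
\mathsf{Num}(x)&\leftarrow\mathsf{zero}(x)\\
\mathsf{Num}(x)&\leftarrow\mathsf{next}(x,y),\ \mathsf{Num}(y)\\
\mathsf{Agree}(x)&\leftarrow\mathsf{tag}(x,y),\ \mathsf{Num}(y)\\
\mathsf{Hit}(x_1)&\leftarrow R_j(x_1,\dots,x_\omega),\ \mathsf{Agree}(x_1),\dots,\mathsf{Agree}(x_\omega)\qquad(j\in[p])\\
\mathsf{Live}(x)&\leftarrow\mathsf{ask}(x,y),\ \mathsf{Agree}(x),\ \mathsf{Hit}(y).
\end{aligned}$$

**Lemma 4.** *Over $P$, the rules derive $\mathsf{Live}$ exactly for the enabled joint moves.*

*Proof.* By induction, $\mathsf{Num}$ is derived exactly for the elements $(n_c,\dots,n_c)$. So $\mathsf{Agree}(x)$ is derived exactly when, for some $c$, every coordinate of $x$ is tagged with $n_c$.

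The first argument of an $\mathsf{ask}$-atom of $P$ is a joint move $x$. For such an $x$, $\mathsf{Agree}(x)$ says that its letters coincide. There is a $y$ with $\mathsf{ask}(x,y)$ and $\mathsf{Hit}(y)$ exactly when a single slot $a$ satisfies the condition in $(\ast)$ in every coordinate. This says that the demands have a common slot. ∎

One more dataset $B$ checks the rules and the tiling. Fix a tile system $\Theta$, and let $V_{\mathsf{stay}}$ be equality on $\Theta$. The constants of $B$ are a root $\rho_*$ and all *labels*. A label consists of a set of flags together with either one tile or no tile. Besides its $\top$-atoms, $B$ contains the following atoms, where $x$ and $y$ range over labels:

- each $\mathsf{zero}$-, $\mathsf{next}$-, $\mathsf{tag}$-, $R_j$- or $\mathsf{ask}$-atom on labels whose flags obey the rule for that predicate;
- $\mathsf{init}(\rho_*,y)$, whenever $y$ has a tile;
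- $\mathsf{from}(x,y)$, whenever $x$ has no tile or $y$ has the same tile as $x$;
- $\mathsf{to}_\kappa(x,y)$, whenever $x$ lacks $\mathsf{Live}$, or $x$ has no tile, or $x$ and $y$ have tiles related by $V_\kappa$.

Each $S_A$ is connected, since every state is the source of a move and all moves and gadget constants are tagged to the chain. The dataset $B$ is connected too, since every label has a $\mathsf{next}$-atom to the empty label.

Let $D$ be the disjoint union of $B$ and all the $S_A$, and let the selector return connected components. Put
$$\mathbf U=\{\langle\rho_A\rangle: A\text{ an automaton}\},\qquad\tau_*=\langle\rho_*\rangle.$$
The schema $\Sigma_\omega$ consists of the predicates used when $p=1$, together with a unary predicate $\mathsf{focus}$ needed in Corollary 1.

**Proposition 2.** *We have $\mathit{ess}(\mathbf U)\subseteq\mathbf U\cup\{\tau_*\}$. Moreover, $\tau_*\in\mathit{ess}(\mathbf U)$ if and only if $G_w$ has a tiling.*

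*Proof.* The explanation $x\leftarrow\mathsf{init}(x,y)$ defines $\mathbf U\cup\{\tau_*\}$, which gives the inclusion. By Fact 1, $\tau_*\in\mathit{ess}(\mathbf U)$ if and only if the component $P_0$ of $\rho$ in $P$ has a homomorphism to $B$ sending $\rho$ to $\rho_*$.

*(If)* Let $\theta$ be a tiling. Call a joint state *reachable* if enabled joint moves lead to it from $\mathit{rest}(0,0)$. Send $\rho$ to $\rho_*$, and label every other element of $P$ with the flags derived for it. Give the tile $\theta(u)$ to each reachable joint state with position $u$, and to every joint move leaving that state. Give no tile to any other element.

This map preserves the atoms governed by the rules, the $\mathsf{from}$-atoms, and the unique $\mathsf{init}$-atom. Consider an atom $\mathsf{to}_\kappa(x,y)$ of $P$ in which $x$ has both $\mathsf{Live}$ and a tile. By Lemma 4, $x$ is enabled. Its source is reachable, so $y$ is reachable too. By Lemma 3, the two positions are equal if $\kappa=\mathsf{stay}$, and are related by $E_\kappa$ otherwise. In both cases the tiles are related by $V_\kappa$. Hence the map is a homomorphism on all of $P$.

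*(Only if)* Let $\chi:P_0\to B$ be such a homomorphism. It sends every element except $\rho$ to a label. Rule bodies are connected, so derivations for elements of $P_0$ stay within $P_0$. By induction on derivations, $\chi(x)$ contains every flag derived for $x$. In particular, all enabled joint moves in $P_0$ receive $\mathsf{Live}$.

By the $\mathsf{init}$-atom, $\mathit{rest}(0,0)$ lies in $P_0$ and receives a tile. Suppose that $\mathit{rest}(u)$ lies in $P_0$ and receives a tile $\theta(u)$, and let $(u,u')\in E_\kappa$. Lemma 3 gives a round with command $\kappa$ to $\mathit{rest}(u')$. The $\mathsf{from}$- and $\mathsf{to}_{\mathsf{stay}}$-atoms carry $\theta(u)$ to its last move. The last $\mathsf{to}_\kappa$-atom then forces $\mathit{rest}(u')$ to receive a tile $\theta(u')$ with $(\theta(u),\theta(u'))\in V_\kappa$.

Every point can be reached from $(0,0)$ by steps right and up. So $\theta$ is defined everywhere and is a tiling. ∎

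### 4.4 Choosing the Parameters

Constants hidden in $O(\cdot)$ may depend on $\omega$ and $\Theta$. A clock has $O(b\ell)$ moves and $b$ box gadgets, each with $O(d)$ atoms. The guard and each cell have $O(\ell)$ moves, each with at most $d$ $\mathsf{ask}$-atoms, and one box gadget. A table gadget has $t+O(d)$ atoms. Finally, $B$ has $O(1)$ constants and $O(p)$ atoms. Thus every summary has
$$\text{at most }t+O((b+\ell)d)\text{ atoms}\qquad\text{and}\qquad O(d+b\ell)\text{ constants.}\tag{1}$$
There are $2M+\ell+2$ summaries, and they can be built in time polynomial in $M$ and $d$.

Fix $h\ge5$ and let $b$ grow. Take $d=b^{h-2}$, with $p=d$ for the open schema and $p=1$ for $\Sigma_\omega$. Then $\ell=(\lambda+1)(h-2)$ is a constant greater than $h$, and $(b+\ell)d=o(t)$. Therefore
$$s=(1+o(1))\,t,\qquad M=t^{\lambda_ht},\qquad\text{where }\lambda_h=\frac\ell h-1=\lambda-\frac{2(\lambda+1)}h.\tag{2}$$
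Note that $\lambda_h\to\lambda$ as $h\to\infty$. For fixed $h$, the ratio between consecutive values of $t=b^h$ tends to $1$.

## 5 The Size of Characterizations

**Proposition 3.** *There is a tile system such that, for $w=0^{M-1}1$, the unit $\mathbf U$ of Section 4.3 is definable, and every explanation that defines or characterizes it has at least $2^{M-1}/\omega$ atoms.*

*Proof.* Take a single tile $\theta$. Let $V_1=\emptyset$ and $V_\kappa=\{(\theta,\theta)\}$ for all other $\kappa$. The relation $E_1$ consists of one pair, from $(2^{M-1}-1,0)$ to $(2^{M-1},0)$, so there is no tiling. By Proposition 2, $\mathit{ess}(\mathbf U)=\mathbf U$. Hence every characterization defines $\mathbf U$.

Let $\varphi$ interpret $\mathbf U$ and have fewer than $2^{M-1}$ terms. It suffices to show that $\tau_*$ is an instance of $\varphi$. By Fact 1, $\varphi$ has no constants and maps into $P$, with its free variable going to $\rho$. Let $P'$ be its image. Some $x_0\in[2^{M-1}]$ is not the first coordinate of the position of any joint state in $P'$.

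Assign flags as in the proof of Proposition 2. Give the tile $\theta$ only to the reachable joint states whose position has first coordinate less than $x_0$, and to the joint moves leaving them. We check that this maps $P'$ to $B$. Only $\mathsf{init}$- and $\mathsf{to}$-atoms need attention.

If the $\mathsf{init}$-atom is in $P'$, then $x_0>0$, so the initial joint state has a tile.

Now let $\mathsf{to}_\kappa(e,\xi)\in P'$, where $e$ has both $\mathsf{Live}$ and a tile. The position of the source of $e$ has first coordinate $x<x_0\le2^{M-1}-1$, so $\kappa\ne1$ by Lemma 3. The state $\xi$ is reachable, and the first coordinate of its position is $x$ or $x+1$. This coordinate differs from $x_0$, because $\xi$ occurs in $P'$. So it is less than $x_0$, and $\xi$ has a tile. ∎

**Theorem 1.** *Consider units of fixed arity over SKBs whose summaries have at most $s$ atoms. As $s\to\infty$, each of the following is at most $s^{(\lambda+o(1))s}$:*

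1. *the least cardinality of a subunit with the same characterizations;*
2. *the number of nodes of the expansion graph;*
3. *the logarithm of the size of the core characterization;*
4. *for definable units, the logarithm of the size of a smallest defining explanation.*

*In the basic setting, the worst case of each quantity is $s^{(\lambda+o(1))s}$.*

*Proof.* (UBs) Item 1 is Proposition 1. For item 2, if $\tau$ and $\tau'$ have the same code, then $\mathbf U\cup\{\tau\}$ and $\mathbf U\cup\{\tau'\}$ have the same interpretations and give the same node. For items 3 and 4, take $\mathbf U'$ from Proposition 1. The formula $\mathit{can}(\mathbf U')$ has at most $2^\omega s^{|\mathbf U'|}$ atoms. It characterizes $\mathbf U$, and defines it if $\mathbf U$ is definable.

(LBs) Fix $h$, and take the largest $b$ for which the construction has summaries of at most $s$ atoms. By (2), $M=s^{(\lambda_h-o(1))s}$. Since $h$ is arbitrary, it suffices to bound each quantity below by $\Omega(M/\log s)$.

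Proposition 3 does so for items 3 and 4. If a subunit with $m$ tuples has the same characterizations as that $\mathbf U$, then Fact 1 gives $2^\omega s^m\ge2^{M-1}/\omega$. This proves item 1.

For item 2, add two new constants $o_1,o_2$ to $D$, with the atom $R(o_i,\dots,o_i)$ for each $i$ and each predicate $R$ in use. Their summaries have $p+O(1)\le s$ atoms. Let $\mathbf U^\circ=\{\langle o_1\rangle,\langle o_2\rangle\}$. For $\tau\in\mathbf U$, the interpretations of $\mathbf U^\circ\cup\{\tau\}$ are exactly the constant-free explanations having $\tau$ as an instance.

Choose one tuple of $\mathbf U$ for each node of the expansion graph of $\mathbf U^\circ$ that arises from $\mathbf U$, adding a second tuple if only one was chosen. Every interpretation of the chosen tuples is constant-free, and therefore interprets $\mathbf U$. So the lower bound for item 1 applies to the number of nodes plus one. ∎

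## 6 Computational Analysis

We use one consequence of the nondeterministic time hierarchy theorem [9]: some binary language $L_*$ belongs to $\mathsf{NTIME}(2^n)$ but not to $\mathsf{NTIME}(2^{n/2})$. We also use the following estimate, for fixed $c>0$ and $x\to\infty$:
$$s\le cx/\log x\quad\Longrightarrow\quad s^s\le2^{(c+o(1))x}.\tag{3}$$

### 6.1 Time as a Function of Summary Size

**Proposition 4.** *Let $L\in\mathsf{NTIME}(2^n)$ be a binary language and let $\delta>0$. Then $L$ reduces to ESS in the basic setting so that, for large $n$, words of length $n$ give inputs with*
$$s\le\Big(\frac1\lambda+\delta\Big)\frac{\log n}{\log\log n}.$$

*Proof.* Take the tile system and the constant $c_0$ of Lemma 1. Fix $h$ with $1/\lambda_h<1/\lambda+\delta$. Given $v$ of length $n$, choose the least admissible $b$ with $M\ge c_0n$, and apply the construction to $w=v\#^{M-n}$. Correctness follows from Lemma 1 and Proposition 2.

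By (2) and the minimality of $b$, we have $\log M=\lambda_ht\log t=(1+o(1))\log n$. Hence $M=n^{1+o(1)}$, so the reduction takes polynomial time. It also follows that $s=(1/\lambda_h+o(1))\log n/\log\log n$. ∎

**Theorem 2.** *For units of fixed arity, ESS can be solved in nondeterministic time*
$$2^{s^{(\lambda+o(1))s}}\cdot N^{O(1)}$$
*and in deterministic time $2^{2^{s^{(\lambda+o(1))s}}}\cdot N^{O(1)}$. For no $\varepsilon>0$ can it be solved in nondeterministic time $2^{s^{(\lambda-\varepsilon)s}}\cdot N^{O(1)}$, even in the basic setting.*

*Proof.* (UBs) Compute $\mathbf U'$ by Proposition 1 and build $\mathit{can}(\mathbf U')$, which has at most $2^{s^{(\lambda+o(1))s}}$ atoms. Then either guess a map from its variables to the at most $s$ constants of $\varsigma(\tau)$, or try all such maps.

(LB) We may assume $\varepsilon<\lambda$. Choose $\delta>0$ and $\alpha$ with $(\lambda-\varepsilon)(1/\lambda+\delta)<\alpha<1$. By Proposition 4 and (3), such an algorithm would decide $L_*$ in nondeterministic time $2^{O(n^\alpha)}$. This is a contradiction. ∎

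**Corollary 1.** *Theorem 2 also holds for SIM and for the complements of DEF and INC. Its deterministic upper bound holds for PREC as well.*

*Proof.* (UBs) A unit is not definable exactly when one of the polynomially many tuples outside it lies in $\mathit{ess}(\mathbf U)$. For the other tasks, consider the two tests $\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\})$ and $\tau'\in\mathit{ess}(\mathbf U\cup\{\tau\})$. SIM is their conjunction, the complement of INC is their disjunction, and PREC holds when only the first succeeds.

(LBs) By Proposition 2, the constructed unit is not definable exactly when $\tau_*\in\mathit{ess}(\mathbf U)$. For the other two tasks we use the copying and marking devices of [1].

Add a fresh copy of one $S_A$, and let $\tau'$ be the tuple of its root. Interpretations of $\mathbf U$ are constant-free, so $\tau'\in\mathit{ess}(\mathbf U)$. Hence SIM holds for $\tau_*$ and $\tau'$ exactly when $\tau_*\in\mathit{ess}(\mathbf U)$.

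For INC, also put $\mathsf{focus}$ on every root except the new one. Now $\tau'\notin\mathit{ess}(\mathbf U\cup\{\tau_*\})$, while $\mathbf U\cup\{\tau'\}$ has the interpretations that $\mathbf U$ had originally. So INC fails exactly when $\tau_*$ was in the original essential expansion. These changes increase $s$ by at most one. ∎

In particular, for units of fixed arity, bounded summaries put all five tasks in P without any bound on $|\mathbf U|$.

### 6.2 Thresholds

Let $\mathrm{ESS}[\sigma]$ be ESS restricted to inputs with $s\le\sigma(N)$. Write $\log^{(j)}$ for the $j$-fold logarithm, and put $\sigma_j(N)=\log^{(j)}N/\log^{(j+1)}N$ for large $N$.

**Theorem 3.** *Let $c>0$ be rational. The following hold for units of fixed arity, with the LBs holding in the basic setting.*

1. *$\mathrm{ESS}[c\sigma_3]$ is in P if $c<1/\lambda$.*
2. *$\mathrm{ESS}[c\sigma_2]$ is in NP if $c<1/\lambda$, and is not in NP if $c>1/\lambda$.*
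3. *$\mathrm{ESS}[c\sigma_1]$ is NEXP-complete.*
4. *If $\sigma=o(\sigma_1)$, then $\mathrm{ESS}[\sigma]$ is not NEXP-hard. Under ETH, it is not NP-hard.*

*Proof.* (UBs) If $s\le c\sigma_j(N)$, then (3) gives
$$s^{(\lambda+o(1))s}\le(\log^{(j-1)}N)^{c\lambda+o(1)}.$$
When $c\lambda<1$, Theorem 2 therefore gives deterministic polynomial time for $j=3$ and nondeterministic polynomial time for $j=2$. For $j=1$ and any $c$, it gives membership in NEXP.

(LBs) We may pad an input with atoms $\top(a)$ on fresh constants. This changes neither $s$ nor the answer.

For item 2, choose $\delta>0$ and a rational $\alpha<1$ with $c\alpha>1/\lambda+\delta$. Apply Proposition 4 to $L_*$ and pad to length $N=2^{\Theta(n^\alpha)}$. Then $\sigma_2(N)=(\alpha+o(1))\log n/\log\log n$, so $s\le c\sigma_2(N)$ for large $n$. An NP algorithm would put $L_*$ in $\mathsf{NTIME}(2^{O(n^\alpha)})$, a contradiction.

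For item 3, apply Proposition 4 with $\delta=1$ to an NEXP-complete language in $\mathsf{NTIME}(2^n)$. Pad to length at least $n^r$, for a constant $r$ with $cr>1/\lambda+1$. Then $s\le c\sigma_1(N)$ for large $n$.

(Item 4) Here $s^{O(s)}=N^{o(1)}$. By Theorem 2, a reduction from $L_*$ would put $L_*$ in $\mathsf{NTIME}(2^{n^{o(1)}})$, which is impossible.

For the second claim we use the pruning argument of Berman [3]. Define the *fingerprint* of an input to consist of $s$, the set of codes of $\mathbf U$, and the code of $\tau$. It is computable in polynomial time, has length $N^{o(1)}$, and determines the answer.

Suppose that 3SAT reduces to $\mathrm{ESS}[\sigma]$. Given a formula of length $n$, assign its variables one at a time, breadth first. At each level, keep only one residual formula for each fingerprint produced by the reduction. This preserves the existence of a satisfiable residual formula and leaves $2^{n^{o(1)}}$ formulas per level. So 3SAT is solvable in time $2^{n^{o(1)}}$, contradicting ETH [7]. ∎

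For example, with $\log\log N$ atoms per summary, ESS in the basic setting is provably outside NP. Under ETH it is nevertheless not NP-hard.

### 6.3 Counting Entities

In [2], summaries are measured by their number of entities. Over a fixed schema, our construction locates the onset of NEXP-hardness for that measure too.

**Theorem 4.** *In the basic setting over $\Sigma_\omega$, and for every $c>0$, ESS is NEXP-complete when summaries have at most $c(\log N)^{1/\omega}$ constants. Over any fixed schema of maximum arity $\omega$, and for units of fixed arity, it is not NEXP-hard when summaries have $o((\log N)^{1/\omega})$ constants.*

*Proof.* (UBs) Suppose that summaries have at most $\eta$ constants. Then $s=O(\eta^\omega)$, and codes can use the numbers $1,\dots,2\eta$. So there are $2^{O(\eta^\omega)}$ codes. The algorithm of Theorem 2 takes nondeterministic time $2^{2^{O(\eta^\omega)}}N^{O(1)}$. This is exponential in the first case. In the second it is $2^{N^{o(1)}}$, which excludes NEXP-hardness as before.

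(LB) Take $b=2$, $p=1$ and $h=\ell-1$, so that $M=2^{d^\omega/2}$. Let $d$ be the least admissible power of two with $M\ge c_0n$. Then $d^\omega=O(\log n)$ and $M=n^{O(1)}$. By (1), summaries have $O((\log n)^{1/\omega})$ constants. Apply Lemma 1 and Proposition 2 to an NEXP-complete language in $\mathsf{NTIME}(2^n)$, and pad polynomially. ∎

## 7 Related Work

### 7.1 Nexus of Similarity

The framework and its reasoning tasks come from [1], and are studied further in [2]. The polynomial cases of the decision tasks in both papers bound the cardinality of the unit. The size lower bound of [1] multiplies cycles of prime length, which gives characterizations of size $2^{\Theta(s)}$ from summaries of size $s$. Theorem 1 shows that the true dependence is doubly exponential, and determines the leading constant in the inner exponent.

### 7.2 Products of Structures and of Automata

Willard [11] established the NEXP-hardness underlying the product homomorphism problem. Ten Cate and Dalmau [4] proved it for a single binary relation, and also for bounded domains with unboundedly many binary relations. Consequences for fitting queries, including exponential size lower bounds, are developed in [5]. Ten Cate and Dalmau also observe that bounding both the schema and the domains leaves only finitely many structures. Proposition 1 is a quantitative version of that observation which accounts for shared constants. Lemma 2 uses their decomposition of the successor relation.

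In the reductions of [4], each factor has size $N^{\Omega(1)}$. The proof of Proposition 2 shows that $P$ maps to $B$ exactly when $G_w$ has a tiling, since $\mathsf{init}$ forces $\rho\mapsto\rho_*$. Thus the product homomorphism problem is NEXP-hard over a fixed schema already for structures with $O(\log N/\log\log N)$ atoms.

The closest precedent for our technique is due to Wehar [10], who builds on Kozen [8]. He simulates linear space by intersecting $O(n)$ automata with $O(\log n)$ states each. Individual automata store tape cells and recognize their own addresses, and a hierarchy theorem then gives unconditional lower bounds. We follow this general plan. To obtain the exact constant, we store each address once, as a sparse table carrying almost $\lambda\log s$ bits per atom, and compare addresses using only $o(s)$ further atoms.

Building a target structure from the labels allowed by monadic rules is a standard device from Feder and Vardi [6].

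## 8 Discussion and Conclusion

For tuples of fixed arity, short summaries alone limit the number of relevant tuples, the expansion graph, the characterizations, and the cost of reasoning. All these limits are governed by the number $s^{(\lambda+o(1))s}$ of distinct patterns, and the constant $\lambda$ cannot be lowered in any of them. For knowledge graphs, $\lambda=2$ with an open vocabulary and $\lambda=1$ over $\Sigma_2$. The bounds are asymptotic, and the construction has large hidden constants.

Two questions remain. Theorem 3 does not decide membership in NP at exactly $c=1/\lambda$. Nor do we show that its bound for membership in P is tight. By item 2 of that theorem, an unconditional proof of this would separate P from NP.

## Appendix: Proof of Lemma 1

Let $w=v\#^{M-n}$. Consider a one-way infinite tape whose square $0$ holds an end marker and the head. Each square $x$ with $1\le x<2^M$ holds three tracks: the symbol $w_{\nu(x)}$, an arbitrary *choice bit*, and a blank work symbol. The first $\#$ is in square $2^n$, and $v$ is spelled by squares $1,2,4,\dots,2^{n-1}$.

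A deterministic one-tape machine can recover $v$ and simulate the nondeterministic machine for $L$ according to the choice bits, all in $2^{O(n)}$ steps. It then idles in an accepting or a rejecting state. It never erases the end marker or moves to its left. Choose $c_0\ge2$ so that it reaches its verdict within $2^{c_0n-2}\le2^{M-2}$ steps. Some assignment of choice bits leads to acceptance exactly when $v\in L$.

Let $\Delta$ be the set of possible contents of a square, including the head and state when present. Let $F:\Delta^3\to\Delta$ be the local update rule. We take $F$ to ignore the left neighbour of a square carrying the end marker. The tiles are the triples in $\Delta^3$ whose middle entry does not contain the rejecting state. The relations are as follows.

- $V_{\mathsf{right}}$ requires the last two entries of the first tile to be the first two entries of the second.
- $V_{\mathsf{up}}$ requires the middle entry of the second tile to be $F$ applied to the first tile.
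- $V_{\mathsf{origin}}$ requires the middle entry to be the initial content of square $0$.
- For $\kappa\in\{0,1,\#\}$, $V_\kappa$ requires the middle entry of the second tile to hold $\kappa$, either choice bit, a blank work symbol, and no head.

An accepting computation gives a tiling: place at $(x,y)$ the window around square $x$ at time $y$, using a fixed head-free symbol for squares outside the board.

Conversely, row $0$ of a tiling specifies the choice bits. By induction on $y$, whenever $x+y<2^M$ the middle entry at $(x,y)$ is the content of square $x$ at time $y$ in the resulting computation. The verdict is reached at some time $y\le2^{M-2}$, with the head on a square $x\le y$, so it appears in the tiling. No tile has the rejecting state in its middle entry. Hence the computation accepts, and $v\in L$. ∎
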